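# Change-point intervals for count autoregressions with an unknown thinning operator: undercoverage of the Poisson bootstrap and a finite-sample alternative

Claude

*Autonomous unpublished manuscript*

**Abstract** When the thinning operator of an integer-valued autoregression is unknown, Sheng and Wang (2024) bootstrap the change-point estimate from a Poisson-thinning model. We ask whether this is at least conservative for data less dispersed than Poisson, and show that it need not be. We compute the limiting coverage for small changes and then let the sum of the autoregressive coefficients tend to one. The error in locating a change of level becomes proportional to the total thinning variance $\sigma^2$. For a change of persistence it becomes proportional to $(\nu-\sigma^2)_+$, where $\nu$ depends only on the conditional mean. In this limit, too much dispersion in the working model causes undercoverage, just as too little does. For binomial thinning with Poisson innovations, the coverage of a persistence change tends to zero exactly when $\nu\le1$. We then use the Poisson quasi-likelihood to build a confidence set for a single change, with unknown parameters, that has finite-sample coverage under every sub-Poissonian conditional law. For a fixed interior change in a stable thinning model, its length is bounded in probability. Under Poisson thinning and innovations, this length is first-order optimal as the confidence level tends to one.

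**Keywords:** Count time series · Change-point · Thinning operator · Misspecified bootstrap · Feller condition · Confidence set

## 1 Introduction

Count series with structural breaks are often modelled by stationary pieces with a linear conditional mean. Sheng and Wang (2024) call such pieces generalized conditional integer-valued autoregressive (GCINAR) processes. They locate the breaks by combining the Poisson quasi-likelihood with the scan method of Yau and Zhao (2016). Point estimation then needs only the conditional mean. A parametric bootstrap needs a complete model, and the usual choices have the following form.

**Definition 1.** A *scheme* consists of counting laws $B(\beta)$, $0<\beta\le1$, and innovation laws $Z(\lambda)$, $\lambda>0$, on $\mathbb N_0$, with means $\beta$ and $\lambda$. Both families are weakly continuous with locally bounded third moments, and ${\rm Var}\,Z(\lambda)>0$. For $\theta=(\lambda,\beta_1,\dots,\beta_p)^\top$ with positive entries and $\sum_i\beta_i<1$, the scheme generates the stationary process
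$$X_t=\sum_{i=1}^p\sum_{j=1}^{X_{t-i}}B_{t,i,j}+Z_t,$$
where the variables $B_{t,i,j}\sim B(\beta_i)$ and $Z_t\sim Z(\lambda)$ are independent.

**Remark 1.** The *binomial scheme* has Bernoulli counting variables and Poisson innovations (Al-Osh and Alzaid, 1987). In the *Poisson scheme* both are Poisson, and in the *negative binomial scheme* both are geometric. All three have the same conditional mean. Their conditional variances are, respectively, at most, equal to and larger than that mean.

The scheme is rarely known, so Sheng and Wang (2024, Section 2.5) simulate from the Poisson scheme in every case. One would expect their interval to be too short for overdispersed data and safely too long for binomial data. Is the second expectation correct? More generally, can one protect coverage by simulating from a scheme that is more dispersed than the truth?

Existing theory does not settle this. The small-change limit of the estimate is known (Yao, 1987; Ling, 2016; Cui et al., 2021). Bootstrap validity has been proved for resampling that reproduces the law of the data (Ng et al., 2022; Cho and Kirch, 2022). Nearly critical count processes have gamma and diffusion limits (Quine and Seneta, 1969; Barczy et al., 2011; Anne et al., 2026). Parameter estimation for critical branching processes and their diffusion limits changes character at the boundary condition of Feller (1951); see Wei and Winnicki (1990) and Overbeck (1998). We have not found the consequences for a misspecified bootstrap in the literature.

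Finite-sample intervals exist for independent observations (Frick et al., 2014) and for linear models with additive noise (Fryzlewicz, 2024), with length guarantees that carry a factor $\log n$. The conformal sets of Hore and Ramdas (2026) require exchangeable segments.

Our contributions are as follows.

- For small changes in highly persistent series, we show that dispersion makes one kind of change harder to locate and another easier. Under a nondegeneracy condition, a working scheme with the wrong limiting thinning variance undercovers one of the two. We determine exactly when the coverage collapses to zero.
- For small changes in the first-order binomial scheme with thinning probability $1-\varepsilon$, the Poisson bootstrap interval is too short by a worst-case factor asymptotic to $\log(1/\varepsilon)/(4\varepsilon)$.
- For a single change, we give a confidence set with finite-sample coverage for all sub-Poissonian count autoregressions. In stable thinning models its length has no $\log n$ factor, provided the change is interior and not too small. In the Poisson scheme its leading constant at high confidence levels cannot be improved.

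Section 2 studies the bootstrap, Section 3 presents the confidence set, and Section 4 concludes. All proofs are in the Appendix.

## 2 Coverage of the bootstrap under a working scheme

We treat one change-point $\tau$ at a time. Put $x_t=(1,X_{t-1},\dots,X_{t-p})^\top$ and
$$\xi_t(\theta)=\theta^\top x_t,\qquad \ell_t(\theta)=X_t\log\xi_t(\theta)-\xi_t(\theta).$$
The parameter space is $\Theta=\{\theta:\delta\le\lambda\le1/\delta,\ \beta_i\ge0,\ \sum_i\beta_i\le1-\delta\}$. For $\vartheta=(\theta_1,\theta_2)$, let
$$L(k,\vartheta)=\sum_{t\le k}\ell_t(\theta_1)+\sum_{t>k}\ell_t(\theta_2),\qquad W(k;\vartheta)=L(\tau+k,\vartheta)-L(\tau,\vartheta).$$

Given a preliminary estimate $\tilde\tau$, the last step of the scan method restricts these sums to $(\tilde\tau-2h,\tilde\tau+2h]$. It maximizes $L$ over $k\in(\tilde\tau-h,\tilde\tau+h]$ and $\vartheta\in\Theta^2$, giving $(\hat\tau,\hat\vartheta)$.

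The bootstrap joins two independent stationary series from a *working scheme*, with parameters $\hat\theta_1$ and $\hat\theta_2$. For this simulated series it records a maximizer $T^*$ of $W(k;\hat\vartheta)$ over $|k|\le n_p$. If $l$ and $u$ are the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $T^*$, the interval is
$$CI^*=[\hat\tau-u,\ \hat\tau-l].$$

***Notations:***

- For a stationary process with parameter $\theta$, write $\xi_t=\xi_t(\theta)$, $v_t={\rm Var}(X_t\mid\mathcal F_{t-1})$, $\varepsilon=1-\sum_i\beta_i$ and $\mu={\rm E}X_t=\lambda/\varepsilon$.
- For $d\neq0$, set
$$J={\rm E}\frac{x_tx_t^\top}{\xi_t},\qquad I={\rm E}\frac{v_tx_tx_t^\top}{\xi_t^2},\qquad \Delta(d)=\frac{d^\top Id}{(d^\top Jd)^2}.$$
- A star marks the same quantity under the working scheme, and $R(d)=\Delta(d)/\Delta^*(d)$.
- Let $V=\arg\max_r\{\mathcal B(r)-|r|/2\}$, where $\mathcal B$ is a two-sided Brownian motion. Its $1-\alpha/2$ quantile is $F_{\alpha/2}$.

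***Assumptions:***

**H.1** Both segments adjacent to $\tau$ follow one scheme of known order $p$, with parameters $\vartheta^0=(\theta_1^0,\theta_2^0)$. The first is stationary. The second either restarts from an independent stationary state or continues from the last $p$ observations.

**H.2** $\theta_1^0=\theta$ and $\theta_2^0=\theta+\kappa d$, where $\theta$ is interior to $\Theta$, $d\ne0$ and $0<\kappa=\kappa_n\to0$.

**H.3** Both segments have length at least $3h$, $\kappa^2\min(h,n_p)\to\infty$, and ${\rm P}(|\tilde\tau-\tau|\le h/2)\to1$.

Assumption H.3 grants that the earlier steps of the method succeed, so any loss of coverage is due to the bootstrap.

### 2.1 The limiting coverage

**Theorem 1.** *Under H.1–H.3,*
$${\rm P}(\tau\in CI^*)\to c_\alpha\big(R(d)\big),\qquad c_\alpha(R)={\rm P}\big(|V|\le F_{\alpha/2}/R\big).$$

This is a routine extension of the small-change theory cited above. The interval is too short by the factor $R(d)$. It undercovers exactly when $R(d)>1$, and $c_\alpha(R)\to0$ as $R\to\infty$.

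**Remark 2.** Theorem 1 holds however slowly $\kappa$ decreases. Suppose instead that $\kappa$ is fixed and H.3 holds. By a diagonal argument, the upper and lower limits of the coverage are arbitrarily close to $c_\alpha(R(d))$ once $\kappa$ is small enough. Each failure below therefore also occurs for fixed changes.

### 2.2 Changes of level and changes of persistence

Consider the directions
$$d_L=\theta,\qquad d_P=\theta-(\mu,0,\dots,0)^\top .$$
A change along $d_L$ multiplies the conditional mean by $1+\kappa$, and we call it a *level change*. A change along $d_P$ multiplies every $\beta_i$ by $1+\kappa$ and preserves the stationary mean. We call it a *persistence change*.

We study $\Delta$ in the following limit, taken after $n\to\infty$. The constant $\delta$ is always small enough for $\theta$ to be interior, and it does not affect $\Delta$.

**H.4** The innovation mean $\lambda$ is fixed, $\varepsilon>0$, and $\beta_i\to\bar\beta_i>0$ with $\sum_i\bar\beta_i=1$. The scheme either is binomial or satisfies $\sigma^2>0$, where
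$$\sigma^2=\sum_{i=1}^p{\rm Var}\,B(\bar\beta_i).$$

The condition $\sigma^2>0$ is automatic for $p\ge2$. For the three schemes of Remark 1, $\sigma^2$ equals $1-\sum\bar\beta_i^2$, $1$ and $1+\sum\bar\beta_i^2$. Define also
$$\nu=2\lambda\sum_{i=1}^p i\bar\beta_i,$$
which does not depend on the scheme.

**Theorem 2.** *For every scheme and every $\theta$, $\mu\Delta(d_L)={\rm E}v_t/\mu$. Under H.4,*
$$\mu\Delta(d_L)\to\sigma^2,\qquad \mu\Delta(d_P)\to(\nu-\sigma^2)_+ .$$
*If also $\nu\le\sigma^2$, then $\mu\Delta(d_P)=\varepsilon^{1-\nu/\sigma^2+o(1)}$.*

As long as $\sigma^2\le\nu$, the two limits add up to $\nu$. Extra dispersion then only moves difficulty from one kind of change to the other.

**Theorem 3.** *Let the true and working schemes satisfy H.4, with thinning variances $\sigma^2\ne\sigma_*^2$.*

*(i) If $\sigma_*^2<\sigma^2$, then $R(d_L)\to\sigma^2/\sigma_*^2\in(1,\infty]$.*

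*(ii) If $\sigma_*^2>\sigma^2$, then*
$$R(d_P)\to\begin{cases}\dfrac{\nu-\sigma^2}{\nu-\sigma_*^2}>1,&\nu>\sigma_*^2,\\[2mm] \infty,&\nu\le\sigma_*^2 .\end{cases}$$

*In particular, let the truth be binomial and the working scheme Poisson. The limiting coverage of a persistence change then tends to*
$$c_\alpha\Big(1+\frac{\sum_i\bar\beta_i^2}{\nu-1}\Big)<1-\alpha\quad\text{if }\nu>1,\qquad\text{and to }0\quad\text{if }\nu\le1 .$$

**Remark 3.** For binomial data $I\preceq J$, which suggests that the Poisson model is conservative. However, the bootstrap also simulates the regressors, and so replaces $J$ by $J^*$. A noisier series strays further from its mean and reveals more about its persistence. When $\nu\le\sigma_*^2$, which is Feller's boundary case or beyond it, the simulated series falls far below its mean often enough for those periods to dominate $d_P^\top J^*d_P$.

### 2.3 The worst case for the first-order binomial model

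For $p=1$, the collapse in Theorem 3 occurs exactly when $\lambda\le1/2$. The next result takes the worst case over all innovation means and all directions.

**Theorem 4.** *Let $p=1$ and $\beta_1=b=1-\varepsilon$. Let the truth be binomial and the working scheme Poisson, and put $\bar R(b)=\sup_{\lambda>0,\,d\ne0}R(d)$. Then $\bar R(b)>1$ for every $b\in(0,1)$, and*
$$\bar R(b)\sim\frac{\log(1/\varepsilon)}{4\varepsilon}\qquad(\varepsilon\to0).$$

Thus even widening the interval by a constant multiple of the correlation time $1/\varepsilon$ does not make it uniformly valid.

**Remark 4.** The effect is already large at $b=0.95$ and $\lambda=0.25$, where $\mu=5$. Take $d=(-5,1)^\top$, a multiple of $d_P$. Summing over the Poisson(5) marginal gives $d^\top Jd<2.03$ and $d^\top Id>0.89$. By (A.6) below, ${\rm P}^*(X_t=0)>0.233$, and this state alone contributes more than $23.3$ to $d^\top J^*d$. Hence $R(d)>5$. By the distribution function of $V$ (Yao, 1987), a nominal 90% interval has limiting coverage below 51%.

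The coverage experiments of Sheng and Wang (2024) use large changes in the mean, so they do not probe this effect.

## 3 A confidence set with finite-sample coverage

The Poisson model does protect coverage when it is used only conditionally on the observed past. Let $X_{1-p},\dots,X_n$ contain one change, at a point $\tau$ of a given set $\mathcal K\subset\{1,\dots,n-1\}$.

**H.5** For some $\vartheta^0\in\Theta^2$ and all $z>0$,
$${\rm E}(z^{X_t}\mid\mathcal F_{t-1})\le\exp\{(z-1)\xi_t(\theta_i^0)\},$$
with $i=1$ for $1\le t\le\tau$ and $i=2$ for $\tau+p<t\le n$.

This *sub-Poissonian* condition holds when $X_t$ is conditionally a sum of independent Bernoulli and Poisson variables with total mean $\xi_t(\theta_i^0)$. It covers the binomial and Poisson schemes, restarted or continued. It requires no stationarity, mixing or Markov property.

Let $L_k(j,\vartheta)$ be $L(j,\vartheta)$ computed over $1\le t\le n$ with the terms $k<t\le k+p$ deleted. Let $\Pi$ be uniform on $\mathcal K\times\Theta^2$. With $\gamma=\|\theta_1-\theta_2\|^2$, put $\omega_0(\vartheta)=0$ and
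$$\omega_j(\vartheta)=\frac{\gamma}{2(1+\gamma|j|)^2},\qquad j\ne0.$$
Define
$$\mathcal E(k,\vartheta)=\frac{e^{-L_k(k,\vartheta)}}2\Big\{\int e^{L_k(j,\vartheta')}\,\Pi(dj,d\vartheta')+\sum_{j=1}^n\omega_{j-k}(\vartheta)\,e^{L_k(j,\vartheta)}\Big\},$$
$$\mathcal C_\alpha=\{k\in\mathcal K:\ \mathcal E(k,\vartheta)<1/\alpha\ \text{ for some }\vartheta\in\Theta^2\}.$$

The first term excludes wrong parameters, at a cost of order $\log n$. The second moves only the location, and it removes that cost from the length.

The tools are known. They are mixtures of likelihood ratios (Robbins, 1970), exponential supermartingales (Howard et al., 2020), and mixing laws that depend on the tested value (Grünwald, 2023). Siegmund (1988) and Saha and Ramdas (2025) also locate changes by inverting tests.

**Theorem 5.** *Under H.5, ${\rm P}(\tau\in\mathcal C_\alpha)\ge1-\alpha$ for every $n$.*

**Remark 5.** To include the negative binomial scheme, use $\ell_t=X_t\log\xi_t-(X_t+1)\log(1+\xi_t)$. Theorem 5 then holds under the weaker condition
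$${\rm E}(z^{X_t}\mid\mathcal F_{t-1})\le\{1-(z-1)\xi_t\}^{-1}\qquad\text{whenever }(z-1)\xi_t<1.$$
All three schemes of Remark 1 satisfy this.

For the length of the Poisson version, define the stationary expectations
$$K_1={\rm E}_{\theta_1^0}\{\ell_t(\theta_1^0)-\ell_t(\theta_2^0)\},\qquad K_2={\rm E}_{\theta_2^0}\{\ell_t(\theta_2^0)-\ell_t(\theta_1^0)\}.$$

**Theorem 6.** *Assume H.1. Let $\mathcal K=[\varrho n,(1-\varrho)n]\cap\mathbb Z$ with $\varrho>0$, and let $\tau/n$ converge to a point of $(\varrho,1-\varrho)$. Suppose either that $\theta_1^0\ne\theta_2^0$ are fixed interior points, or that H.2 holds with $n\kappa^2/\log n\to\infty$. Let $\eta\in(0,1)$.*

*(i) There is a sequence $\zeta_n=O_p(1)$ such that, for all $\alpha\in[1/n,1)$,*
$$\mathcal C_\alpha\subset\Big[\tau-\frac{(1+\eta)\log(1/\alpha)+\zeta_n}{K_1},\ \ \tau+\frac{(1+\eta)\log(1/\alpha)+\zeta_n}{K_2}\Big].$$

*(ii) Let the scheme be Poisson. Let $\mathcal C'_\alpha$ be any confidence sets, even ones using $\vartheta^0$, with coverage at least $1-\alpha$ at every location in $\mathcal K$. Then*
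$$\lim_{\alpha\to0}\liminf_{n\to\infty}{\rm P}\big\{|\mathcal C'_\alpha|\ge(1-\eta)(K_1^{-1}+K_2^{-1})\log(1/\alpha)\big\}=1 .$$

In the Poisson scheme, then, unknown parameters and validity over all of H.5 cost nothing to first order. For small changes $K_i\sim\kappa^2d^\top Jd/2$, while $F_{\alpha/2}\sim8\log(1/\alpha)$. The leading length of $\mathcal C_\alpha$ is therefore one quarter of that of the correctly specified Poisson bootstrap interval. The advantage of likelihood-based sets for independent data goes back to Siegmund (1988).

## 4 Conclusion and discussion

Simulating from a more dispersed thinning operator does not guarantee a conservative change-point interval. For small persistence changes in highly persistent series it does the opposite, and the coverage can vanish. Used conditionally on the past, the same Poisson model gives finite-sample coverage for every sub-Poissonian law.

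The results have several limits. Theorems 2–4 take $n\to\infty$ before the persistence tends to one, and they concern only the parametric bootstrap, not the sandwich or block bootstrap intervals. We have not determined whether some direction is undercovered at every first-order binomial parameter. Optimality of $\mathcal C_\alpha$ is proved only for the Poisson scheme, and the set may be very conservative for strongly underdispersed data. Its numerical implementation is not studied here.

## Appendix

We first establish four lemmas. The letters $c$ and $C$ denote positive constants, and ${\rm E}_t={\rm E}(\cdot\mid\mathcal F_t)$.

Regard $X_t$ as the number of individuals born or arriving at time $t$. Each has $B(\beta_i)$ children $i$ steps later. Since $\sum\beta_i<1$, the individuals counted up to time $0$ have descendants after time $k$ with geometrically small probability, locally uniformly in $\theta$. This has three consequences:

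- The process is geometrically strongly mixing, locally uniformly in $\theta$.
- Its finite-dimensional laws are continuous in $\theta$.
- In both versions of H.1, the second segment can be coupled to agree, from an $O_p(1)$ time on, with a stationary process independent of the first segment.

Rosenthal's inequality gives
$${\rm E}_{t-1}|X_t-\xi_t|^3\le C\xi_t^{3/2}.\tag{A.1}$$
Hence $\|X_t\|_3\le\|\xi_t\|_3+C\|\xi_t\|_3^{1/2}$. Induction from an empty initial population shows that stationary third moments are locally bounded. Since $v_t\ge{\rm Var}\,Z(\lambda)>0$, the matrices $J$ and $I$ are positive definite, and ${\rm E}_\theta\ell_t(\cdot)$ has its unique maximum at $\theta$.

**Lemma 1.** *Let $X$ be stationary with parameter $\theta_n\to\theta$, an interior point, and let $Y_t=(X_t,\dots,X_{t-p})$. For every $\eta>0$,*
$$\sup_{k\ge1}\ \sup_{|f(y)|\le1+\|y\|^2}\Big\{\Big|\sum_{t=1}^k\big(f(Y_t)-{\rm E}_\theta f\big)\Big|-\eta k\Big\}=O_p(1).$$
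*The same holds for sums over $-k<t\le0$.*

**Proof of Lemma 1.** By the third-moment bound, $(1+\|Y_t\|^2)1\{\|Y_t\|>M\}$ has uniformly small mean for large $M$. By the maximal ergodic inequality, all its running averages are then small with high probability.

There remain finitely many values of $Y_t$. The relative frequency of each has variance $O(1/k)$ by mixing, and its mean converges by continuity. Chebyshev's inequality along the squares $k=j^2$, with monotone interpolation, controls all $k\ge k_0$ at once. The terms with $k<k_0$ are tight. The argument also applies in reversed time. ∎

In Lemmas 2 and 3 we assume H.1 and put $\tau=0$. The change is either *fixed*, with distinct interior parameters and $\kappa=1$, or *small*, meaning that $\kappa\to0$, $\theta_1^0\to\theta$ and $(\theta_2^0-\theta_1^0)/\kappa\to d\neq0$. Write $K(k)=K_1$ for $k<0$ and $K(k)=K_2$ for $k\ge0$.

**Lemma 2.** *The following hold uniformly over $\vartheta$ in any ball of radius $o(\kappa)$ about $\vartheta^0$.*

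*(a) $K_i\asymp\kappa^2$, and for every $\eta>0$,*
$$\sup_k\big\{\big|W(k;\vartheta)+K(k)|k|\big|-\eta\kappa^2|k|\big\}=O_p(1).$$

*(b) For a small change, on compact sets,*
$$W(\lfloor r/\kappa^2\rfloor;\vartheta)\Rightarrow(d^\top Id)^{1/2}\mathcal B(r)-\tfrac12(d^\top Jd)|r|.$$

**Proof of Lemma 2.** For a fixed change, (a) follows from Lemma 1 and continuity of the expectations in $\vartheta$.

For a small change, $x_t/\xi_t(\cdot)$ is bounded near $\theta$. The second and third derivatives of $\ell_t$ are therefore $O(X_t)$. Let $s_t$ be the score at the true parameter of time $t$, and let $H_t=X_tx_tx_t^\top/\xi_t(\theta)^2$. Take sums over the $|k|$ times between $0$ and $k$, and put $S_k=\sum s_t$. Taylor's formula gives
$$W(k;\vartheta)=-{\rm sgn}(k)\,\kappa\,d^\top S_k-\frac{\kappa^2}2d^\top\Big(\sum H_t\Big)d+o(1)\Big(\kappa\|S_k\|+\kappa^2\sum X_t\Big).$$
Similarly, $K_i\sim\kappa^2d^\top Jd/2$.

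Up to an $O_p(1)$ coupling error in their sums, the scores on the two sides are independent martingale difference sequences, bounded in $L^3$. Doob's inequality on dyadic blocks gives
$$\sup_k\{\kappa\|S_k\|-\eta\kappa^2|k|\}=O_p(1).$$
Lemma 1 controls $\sum H_t$ and $\sum X_t$, which proves (a). It also shows that the averages of $s_ts_t^\top$ converge to $I$. Part (b) follows from the martingale invariance principle (McLeish, 1974). ∎

**Lemma 3.** *Let $h\kappa^2\to\infty$, and compute $L$ on a possibly random subinterval of $(-Ch,Ch]$. Consider splits $k$ such that $0$ and $k$ lie in this interval, at distance at least $h$ from its ends. Uniformly over the pairs $(k,\vartheta)$ satisfying*
$$L(k,\vartheta)\ge L(0,\vartheta^0)-o_p(h\kappa^2),$$
*we have $\|\vartheta-\vartheta^0\|=o_p(\kappa)$. This remains true if the terms $k<t\le k+p$ are deleted from both sides.*

**Proof of Lemma 3.** The interval splits into two correctly labelled stretches, each of length at least $h$, and one mislabelled stretch. Let $\Psi_i(\theta')\ge0$ be the limiting expected loss in $\ell_t$ from using $\theta'$ in segment $i$. By Lemma 1,
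$$L(k,\vartheta)-L(0,\vartheta^0)\le-h\{\Psi_1(\theta_1)+\Psi_2(\theta_2)\}+o_p(h).$$
Hence $\Lambda=\|\vartheta-\vartheta^0\|=o_p(1)$, which settles the fixed case.

For a small change, bound each concave function $\ell_t$ by its tangent at the true parameter. By Doob's inequality, the linear terms total $O_p(h^{1/2})(\Lambda+\kappa)$. On the correctly labelled stretches, curvature subtracts at least $ch\Lambda^2$, by Lemma 1. Thus
$$ch\Lambda^2\le O_p(h^{1/2})(\Lambda+\kappa)+o_p(h\kappa^2),$$
and so $\Lambda=o_p(\kappa)$.

Finally, $\max_{|t|\le Ch}X_t=O_p(h^{1/3})$. Deleted terms therefore contribute $O_p(h^{2/3})$ to the first display and $O_p(h^{1/3})(\Lambda+\kappa)$ to the second. Neither affects the conclusion. ∎

**Lemma 4.** *Assume H.4 with $\sigma^2>0$.*

*(a) $\xi_t/\mu$ is bounded in $L^2$ and converges in law to a gamma variable $\Gamma$ with mean $1$ and shape $\nu/\sigma^2$. Also $v_t/\xi_t\to\sigma^2$ in probability.*

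*(b) If $0<q<\min(\nu/\sigma^2,3/2)$ and $q\ne1$, then ${\rm E}\xi_t^{-q}=O(\varepsilon^q)$.*

*(c) If $\nu/\sigma^2<q<1$, then ${\rm E}\xi_t^{-1}\ge c\varepsilon^q$.*

For $p=1$, the gamma limit is classical (Quine and Seneta, 1969).

**Proof of Lemma 4.** Put $m=\sum_ii\bar\beta_i$ and
$$A_t=X_t+\sum_{i=2}^p\Big(\sum_{j\ge i}\beta_j\Big)X_{t-i+1}.$$
Then $1+A_t\asymp\xi_{t+1}$ and
$$A_t-A_{t-1}=(X_t-\xi_t)+\lambda-\varepsilon X_{t-1}.\tag{A.2}$$
The recursion $y_t=\sum_i\bar\beta_iy_{t-i}$ has a primitive stochastic companion matrix, and it conserves the limiting form of $A$. Each of its solutions therefore converges to $A/m$.

(a) We have $X_t-\mu=\sum_j\psi_j(X_{t-j}-\xi_{t-j})$, where $0\le\psi_j\le1$ and $\sum_j\psi_j=1/\varepsilon$. Thus ${\rm Var}X_t\le{\rm E}v_t/\varepsilon=O(\mu^2)$.

Since ${\rm E}(X_t-\xi_t)^2=O(\mu)$, every subsequential limit of the process $(X_t/\mu)$ solves the recursion above. It is stationary and convergent, so it is constant in time. Call its value $\Gamma$. Then $(\xi_t,v_t,A_t)/\mu\Rightarrow(1,\sigma^2,m)\Gamma$.

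For $s>0$, expand the identity $\mu{\rm E}(e^{-sA_t/\mu}-e^{-sA_{t-1}/\mu})=0$ to second order, using (A.2). The remainder is at most
$$C\,{\rm E}\big\{\mu^{-2}|X_t-\xi_t|^3+\mu^{-1}(\lambda-\varepsilon X_{t-1})^2\big\},$$
which tends to zero by (A.1). In the limit,
$${\rm E}\big[e^{-sm\Gamma}\{\lambda(\Gamma-1)+s\sigma^2\Gamma/2\}\big]=0 .$$
This differential equation for the Laplace transform has the unique solution ${\rm E}e^{-u\Gamma}=(1+u\sigma^2/\nu)^{-\nu/\sigma^2}$. Since $\Gamma>0$, the claim on $v_t/\xi_t$ follows.

(b) For an integer $r$, put $D=A_{t+r}-A_t$ and $N=\sum_{j=1}^r(X_{t+j}-\xi_{t+j})$. By (A.2),
$$D=N+r\lambda-\varepsilon\sum_{j=0}^{r-1}X_{t+j}.$$
The quantity ${\rm E}_tN^2=\sum_{j=1}^r{\rm E}_tv_{t+j}$ is affine in $(X_t,\dots,X_{t-p+1})$. Given $\eta>0$, convergence of the recursion lets us fix $r$ such that, for $\beta$ close to $\bar\beta$,
$$\big|{\rm E}_tN^2-r\sigma^2A_t/m\big|\le\eta r\sigma^2A_t/m+C.\tag{A.3}$$
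Iterating (A.1) gives ${\rm E}_t|N|^3\le C(1+A_t)^{3/2}$, and ${\rm E}_tX_{t+j}^3\le C(1+A_t)^3$ for $j\le r$.

Let $\varphi(y)=y^{1-q}/(1-q)$. For $y\ge1$ and $y+D\ge1$,
$$\big|\varphi(y+D)-\varphi(y)-y^{-q}D+\tfrac q2y^{-q-1}D^2\big|\le C|D|^3(y^{-q-2}+y^{-3}).\tag{A.4}$$
For $D\ge-y/2$ this is Taylor's formula. Otherwise $|D|\asymp y$, and every term on the left is $O(1+y^{1-q})$.

Take $y=A_t+M$ with $M\ge1$. For small $\eta$, (A.3) and (A.4) give
$${\rm E}_t\varphi(y+D)-\varphi(y)\ge y^{-q}\Big\{r\lambda\Big(1-(1+3\eta)\frac{q\sigma^2}\nu\Big)-CM^{-1/2}-CM^{q-3/2}-C\varepsilon y\Big\}-C\varepsilon^3,$$
where $C$ does not depend on $M$. Choose $\eta$ small and then $M$ large, so that the terms in braces not involving $y$ have a positive sum. The left side has mean zero by stationarity. Hence
$${\rm E}y^{-q}\le C\varepsilon\,{\rm E}y^{1-q}+C\varepsilon^3.$$
For $q<1$, use ${\rm E}y^{1-q}\le({\rm E}y)^{1-q}$. For $q>1$, use ${\rm E}y^{1-q}\le({\rm E}y^{-q})^{1-1/q}$. Both give ${\rm E}y^{-q}=O(\varepsilon^q)$.

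(c) Take $y=A_t+1$. The function $\varphi$ is increasing and $D\le N+r\lambda$. Apply (A.4) with $N+r\lambda$ in place of $D$, and use the lower bound in (A.3). Since $q\sigma^2>\nu$, there is a constant $a_0$ such that
$${\rm E}_t\varphi(y+D)-\varphi(y)\le-cy^{-q}+C\,1\{A_t\le a_0\}.$$
Stationarity and Jensen's inequality give ${\rm P}(A_t\le a_0)\ge c({\rm E}y)^{-q}\ge c\varepsilon^q$. This implies (c). ∎

**Proof of Theorem 1.** By Lemma 3, $\hat\vartheta-\vartheta^0=o_p(\kappa)$. With probability tending to one, $\hat\tau-\tau$ maximizes $W(\cdot;\hat\vartheta)$ over a range containing $(-h/2,h/2]$. Lemma 2(a) shows that $\kappa^2(\hat\tau-\tau)$ is tight. Lemma 2(b), the argmax theorem and Brownian scaling then give $\kappa^2(\hat\tau-\tau)\Rightarrow\Delta(d)V$.

The conditional law of $T^*$ depends on the data only through $\hat\vartheta$. Along any deterministic sequence $\vartheta^0+o(\kappa)$, Lemma 2 for the working scheme gives $\kappa^2T^*\Rightarrow\Delta^*(d)V$. The same convergence therefore holds conditionally, in probability.

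The law of $V$ is symmetric, with a continuous and strictly increasing distribution function (Yao, 1987). Hence $\kappa^2(l,u)\to\Delta^*(d)F_{\alpha/2}(-1,1)$ in probability. Coverage is the event $l\le\hat\tau-\tau\le u$, and the result follows. ∎

**Proof of Theorem 2.** Since $d_L^\top x_t=\xi_t$, we have $d_L^\top Jd_L=\mu$ and $d_L^\top Id_L={\rm E}v_t$. Also ${\rm E}v_t={\rm Var}\,Z(\lambda)+\mu\sum_i{\rm Var}\,B(\beta_i)$. This proves both claims on $d_L$.

Next, $d_P^\top x_t=\xi_t-\mu$. With $G=\xi_t/\mu-2+\mu/\xi_t$,
$$\mu\Delta(d_P)=\frac{{\rm E}(Gv_t/\xi_t)}{({\rm E}G)^2},\qquad {\rm E}G=\mu{\rm E}\xi_t^{-1}-1 .$$
Suppose first that $\sigma^2>0$. All counting variances then stay away from zero, so $v_t/\xi_t$ is bounded above and below. Thus $\mu\Delta(d_P)\asymp1/{\rm E}G$.

If $\nu>\sigma^2$, Lemma 4(a) and Lemma 4(b) with $q>1$ make $G$ uniformly integrable. Hence
$${\rm E}G\to{\rm E}\Gamma^{-1}-1=\frac{\sigma^2}{\nu-\sigma^2},\qquad \mu\Delta(d_P)\to\nu-\sigma^2.$$

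If $\nu\le\sigma^2$, then ${\rm E}\Gamma^{-1}=\infty$, and Fatou's lemma gives ${\rm E}G\to\infty$. Moreover, ${\rm E}\xi_t^{-1}=\varepsilon^{\nu/\sigma^2+o(1)}$. The upper bound follows from Lemma 4(b) and $\xi_t\ge\lambda$. The lower bound follows from Lemma 4(c), or from Jensen's inequality when $\nu=\sigma^2$. This gives the stated rate.

It remains to treat the binomial scheme with $p=1$ and $\beta_1=b$. Here $X_t\sim{\rm Poisson}(\mu)$, $\xi_t-\mu=b(X_{t-1}-\mu)$ and $v_t=\varepsilon\xi_t+b\lambda$. As $\mu\to\infty$ and $b\to1$, with $\lambda$ arbitrary,
$${\rm E}\frac{(\xi_t-\mu)^2}{\xi_t^{\,a}}=\frac{b^2\mu^2e^{-\mu}}{\lambda^a}+(1+o(1))\mu^{1-a},\qquad a=1,2.\tag{A.5}$$
The first term comes from $X_{t-1}=0$. The event $1\le X_{t-1}\le\mu/2$ has exponentially small probability, and $\xi_t\ge b$ on it. On the remaining event, $\xi_t/\mu$ is bounded below and tends to one in probability, while $(X_{t-1}-\mu)^2/\mu$ is uniformly integrable.

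For fixed $\lambda$, (A.5) gives $d_P^\top Jd_P\to1$ and $d_P^\top Id_P\sim\varepsilon+\lambda/\mu=2\varepsilon$. Hence $\mu\Delta(d_P)\to2\lambda=\nu$. ∎

**Proof of Theorem 3.** Both schemes have the same $\mu$ and $\nu$. Dividing the limits in Theorem 2 covers every case except $\nu\le\sigma^2<\sigma_*^2$. In that case
$$R(d_P)=\varepsilon^{\nu/\sigma_*^2-\nu/\sigma^2+o(1)}\to\infty.$$
The statement on coverage follows from Theorem 1. ∎

**Proof of Theorem 4.** In the Poisson scheme $I^*=J^*$, so
$$R(d)=\frac{(d^\top Id)(d^\top J^*d)}{(d^\top Jd)^2}.$$
In that scheme, an immigrant has descendants $k$ steps later with probability $y_k$, where $y_0=1$ and $y_{k+1}=1-e^{-by_k}$. The inequality $1-e^{-x}\le x/(1+x/2)$ gives $1/y_{k+1}\ge1/(by_k)+1/2$. With $\chi=b/(2\varepsilon)$, it follows that $y_k\le b^k/\{1+\chi(1-b^k)\}$. Comparison with an integral gives
$${\rm P}^*(X_t=0)=\exp\Big(-\lambda\sum_ky_k\Big),\qquad \sum_ky_k\le1+\frac{\log(1+\chi)}{\chi\log(1/b)}.\tag{A.6}$$

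*Undercoverage for each $b$.* Fix $b$, take $d=(1,0)^\top$ and let $\lambda\to0$. Both $d^\top Jd$ and $d^\top Id$ equal $e^{-\mu}/\lambda+O(\lambda)$, while $d^\top J^*d={\rm P}^*(X_t=0)/\lambda+O(\lambda)$. Hence
$$R(d)=1+\lambda\sum_k(b^k-y_k)+O(\lambda^2).$$
Since $y_k<b^k$ for $k\ge1$, we obtain $\bar R(b)>1$.

*Upper bound.* We have $I\preceq J$ and $R(d_L)\le1$. Every direction not parallel to $d_L$ can be scaled so that $d^\top x_t/\xi_t=a+\xi_t^{-1}-\mu^{-1}$ for some $a\in\mathbb R$. Put $g={\rm E}\xi_t^{-1}-\mu^{-1}=\mu^{-2}{\rm E}\{(\xi_t-\mu)^2/\xi_t\}$. Then
$$d^\top Jd=\mu a^2+g,\qquad d^\top J^*d=\mu a^2+g^*,$$
$$d^\top Id=\varepsilon\,d^\top Jd+b\lambda\{{\rm Var}(\xi_t^{-1})+(a+g)^2\}.$$
Since $\xi_t\ge\lambda$ and ${\rm Var}^*\xi_t=b^2\mu/(1-b^2)$, we have $\lambda g^*\le\min(1,1/\lambda)$. Also $R(d)\le1+g^*\Delta(d)$ and $a^2/(\mu a^2+g)^2\le1/(4\mu g)$. Therefore
$$R(d)\le1+\min(1,\lambda^{-1})\Big\{2+\frac3{2\mu g}+\frac{{\rm Var}(\xi_t^{-1})}{g^2}\Big\}.\tag{A.7}$$

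Let $\varepsilon\to0$ along any sequence of parameters, and put $z=e^{-\mu}/\lambda$. By passing to subsequences, we may assume that $\mu$ is bounded or tends to infinity. If it is bounded, then $g\ge b^2z$ and ${\rm Var}(\xi_t^{-1})\le\lambda^{-2}$ show that (A.7) is bounded.

If $\mu\to\infty$, (A.5) gives $g\sim z+\mu^{-2}$ and ${\rm Var}(\xi_t^{-1})\le(1+o(1))(z/\lambda+\mu^{-3})$. Since $\mu\min(1,\lambda^{-1})\le1/\varepsilon$,
$$R(d)\le O(\varepsilon^{-1})+\frac{(1+o(1))\,z}{\lambda(z+\mu^{-2})^2}\le O(\varepsilon^{-1})+(1+o(1))\min\Big\{\frac\mu{4\varepsilon},\ \frac{\mu^2e^{-\mu}}{\varepsilon^2}\Big\}.$$
Use the first entry of the minimum when $\mu\le\log(1/\varepsilon)+3\log\log(1/\varepsilon)$, and the second otherwise. This proves the upper bound.

*Lower bound.* Take $a=0$ and choose $\mu>1$ with $\mu e^{-\mu}=\varepsilon$. Then $\mu\sim\log(1/\varepsilon)$ and $z=\mu^{-2}$, so $d^\top Jd\sim2z$. By (A.6), ${\rm P}^*(X_t=0)\to1$. The zero state alone gives $d^\top Id\ge b^2z$ and $d^\top J^*d\ge(1-o(1))/\lambda$. Hence
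$$R(d)\ge\frac{1-o(1)}{4\lambda z}=(1-o(1))\frac{\mu}{4\varepsilon}.\qquad∎$$

**Proof of Theorem 5 and Remark 5.** Fix $(j,\vartheta')$. Let $\xi_t'$ be the conditional mean that this pair specifies, and let $\xi_t$ be the one specified by $(\tau,\vartheta^0)$. Then
$$e^{L_\tau(j,\vartheta')-L_\tau(\tau,\vartheta^0)}=\prod_{t\notin(\tau,\tau+p]}(\xi_t'/\xi_t)^{X_t}e^{\xi_t-\xi_t'} .$$
Each factor has conditional expectation at most one, by H.5 with $z=\xi_t'/\xi_t$. Since $\sum_j\omega_j\le1$, we get ${\rm E}\,\mathcal E(\tau,\vartheta^0)\le1$. Markov's inequality proves the theorem.

In Remark 5 the factor is $z^{X_t}(1+\xi_t)/(1+\xi_t')$, with $z=\xi_t'(1+\xi_t)/\{\xi_t(1+\xi_t')\}$. Here $1-(z-1)\xi_t=(1+\xi_t)/(1+\xi_t')$, so the same argument applies. The condition of the remark follows from H.5 because $e^x\le1/(1-x)$ for $x<1$. For independent geometric summands with means $m_i$, it follows from $\prod_i(1-sm_i)\ge1-s\sum_im_i$, valid whenever $s\sum_im_i<1$. ∎

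**Proof of Theorem 6.** Put $\kappa=1$ for a fixed change.

(i) Suppose that $\mathcal E(k,\vartheta)<1/\alpha\le n$. Restrict the integral in $\mathcal E$ to $j=\tau$ and $\|\vartheta'-\vartheta^0\|\le1/n$. This set has mass at least $cn^{-2p-3}$, and the gradient of $L_k$ on it is $O_p(n)$, uniformly in $k$. Therefore
$$L_k(k,\vartheta)\ge L_k(\tau,\vartheta^0)-O_p(\log n).$$
Lemma 3, with $h=\lfloor\varrho n\rfloor$, gives $\vartheta-\vartheta^0=o_p(\kappa)$ uniformly over these pairs. In particular, $\gamma\asymp\kappa^2$ with probability tending to one.

Now suppose that $|k-\tau|>\kappa^{-2}+p$. In the second term of $\mathcal E$, keep only the indices $0\le j-\tau<\kappa^{-2}$. Their total weight is at least $c(1+\kappa^2|k-\tau|)^{-2}$. For each of them,
$$L_k(j,\vartheta)-L_k(k,\vartheta)=W(j-\tau;\vartheta)-W(k'-\tau;\vartheta),$$
where $k'=k$ if $k>\tau$ and $k'=k+p$ otherwise. For any $\eta'>0$, Lemma 2(a) then gives
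$$(1-\eta')K(k-\tau)|k-\tau|\le\log(1/\alpha)+2\log(1+\kappa^2|k-\tau|)+O_p(1).$$
The last term does not depend on $k$, $\vartheta$ or $\alpha$. Since $K_i\asymp\kappa^2$, the second logarithm is at most $\eta'K(k-\tau)|k-\tau|+C$. Taking $\eta'$ small proves (i).

(ii) Let ${\rm P}_k$ be the law with the change at $k$. For the continued Poisson process,
$$\log(d{\rm P}_\tau/d{\rm P}_k)=-W(k-\tau;\vartheta^0).$$
Restarting multiplies each density by a positive function of the $2p$ observations around its change, continuous in the parameters. This adds a term whose law is tight, uniformly in $k$ and $n$.

Consider the locations $k$ with $K(k-\tau)|k-\tau|\le(1-\eta/2)\log(1/\alpha)$. They lie in $\mathcal K$ for large $n$. For each of them, a change of measure gives
$${\rm P}_\tau(k\notin\mathcal C_\alpha')\le\alpha^{\eta/4}+{\rm P}_\tau\Big\{\log\frac{d{\rm P}_\tau}{d{\rm P}_k}>(1-\eta/4)\log\frac1\alpha\Big\}.$$
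By Lemma 2(a), this tends to zero uniformly over these $k$, as $n\to\infty$ and then $\alpha\to0$. By Markov's inequality, the proportion of them omitted from $\mathcal C_\alpha'$ tends to zero in probability. There are at least $(1-\eta/2)(K_1^{-1}+K_2^{-1})\log(1/\alpha)-1$ such locations, which proves (ii). ∎
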